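# Joint Estimation for Ferromagnetic Ising Models at All Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the inverse temperature and the external field of a ferromagnetic Ising model can be learned together from a single configuration. For a nonnegative coupling matrix $A$ with bounded row sums $r_i$, at any temperature and any nonzero field, the optimal error has order $1/\rho$, where $\rho^2=\|A\|_F^2+\sum_i(r_i-\bar r)^2$. Pseudolikelihood attains this rate. On $d$-regular graphs with $n$ nodes the rate is $\sqrt{d/n}$. This proves the conjecture of Ghosal and Mukherjee that $\sqrt n$-consistent joint estimation is impossible when $d\to\infty$. The proof rests on dimension-free, two-sided estimates of the distance between any two ferromagnets in a positive field. For regular graphs with $1\ll d\ll n$ we also find the optimal constant and the exact efficiency of pseudolikelihood.

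**Key words.** Ising model, Markov random fields, learning from one sample, minimax rates, pseudolikelihood, Lee–Yang theorem

**AMS subject classifications.** 62F12, 62H22, 68Q32, 82B20

## 1. Introduction

Markov random fields are standard models for data whose dependence is described by a network. Often the network is seen in only one state: there is one image, one election or one epidemic. The parameters must then be learned from a single high-dimensional sample. How much information the sample holds depends on the network and on the strength of the interaction. It is least understood at low temperature, where methods based on weak dependence fail.

**Joint estimation from one sample:** The basic instance is the Ising model
$$P_{\beta,B}(x)\propto\exp\Big(\frac\beta2x^\top Ax+B\sum_ix_i\Big),\qquad x\in\{\pm1\}^n,\tag{1.1}$$
with $\beta>0$ and $B\neq0$ unknown. The known matrix $A$ is symmetric, has nonnegative entries and has zero diagonal. Its row sums $r_i$ and their average $\bar r$ satisfy
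$$\max_ir_i\le\gamma,\qquad\bar r\ge1/\gamma\tag{1.2}$$
for a constant $\gamma$. For a $d$-regular graph, $A$ is the adjacency matrix divided by $d$.

Chatterjee [7] raised the question of estimating both parameters from one sample. Ghosal and Mukherjee [13] showed that either parameter can be estimated at rate $n^{-1/2}$ when the other is known. They obtained the same rate jointly for sparse graphs and for graphs with macroscopically irregular degrees. They also showed that consistent joint estimation is impossible on dense Erdős–Rényi graphs. They conjectured [13, Remark 1.14] that no $\sqrt n$-consistent joint estimator exists on *any* sequence of regular graphs of diverging degree. To our knowledge the conjecture has remained open.

The difficulty is visible in the mean-field equation
$$t=\tanh(\beta\bar rt+B).\tag{1.3}$$
For $B>0$ it has a unique positive solution $t$. The parameters with a given $t$ lie on a line, which we call a *ridge*. On a regular graph of large degree, the models along a ridge agree to leading order. Finding the rate requires the order of their Kullback–Leibler (KL) divergence, which an $o(n)$ approximation of the free energy does not provide. A Poincaré inequality is not available either: already on the complete graph, the spectral gap is exponentially small for $\beta>1$ and small $B$.

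**Main results:** Define
$$\rho^2=\|A\|_F^2+\sum_i(r_i-\bar r)^2.\tag{1.4}$$
We prove that the minimax error has order $1/\rho$ for every matrix satisfying (1.2), at every temperature. Pseudolikelihood attains this rate, and no estimator improves on it on a set of parameters of positive measure. In particular, consistent joint estimation is possible exactly when $\rho\to\infty$. A $d$-regular graph has $\rho^2=n/d$, so the conjecture follows.

These statements come from a more general one. Consider two ferromagnets with bounded row sums and with fields bounded away from zero and infinity. If their couplings are $J,J'$ and their mean vectors are $m,m'$, their KL divergence has order $\|J-J'\|_F^2+\|m-m'\|^2$. The constants do not depend on $n$.

**Demonstration on regular graphs:** For $1\ll d\ll n$ we compute the optimal asymptotic variance, and that of pseudolikelihood, from the spectrum of the graph. The two agree on the hypercube and differ on the Ising–Kac chain.

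**Related methods:** The closest work is [13]. Upper bounds for pseudolikelihood in terms of Frobenius norms, up to logarithmic factors, appear in [9, 15]. The lower bounds known to us in that line of work concern high temperature or specially constructed instances. Rates and limit experiments for the single parameter $\beta$ at zero field are studied in [4, 19, 22]. Ill-conditioning of joint pseudolikelihood in cubic models is studied in [20].

Two-sided variance estimates for quadratic forms are known under Dobrushin's high-temperature condition [11, 12]. For ferromagnets in a field we remove that condition by using the Lee–Yang theorem [18]. Deriving correlation bounds from the absence of zeros is an old idea [17], and the case $k=2$ of Lemma A.1 is of the kind proved in [1, 8]. We need cumulants up to order eight, and we control their contractions with matrices by averaging over random signs.

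We compare two random fields through the factor by which their densities differ, and transfer probabilities between them by the Gibbs variational principle, as in Birmpa and Katsoulakis [5]. Their KL bounds for Ising models are proportional to the volume. Along a ridge we need, and prove, a smaller bound.

Section 2 fixes notation and Section 3 formulates the comparison of two models. Section 4 contains the main results, and Section 5 treats regular graphs. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Ferromagnets in a field

We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_F$ for that of a matrix or tensor. For a matrix, $\|D\|_\infty$ is the largest absolute row sum. It bounds the operator norm when $D$ is symmetric.

Fix $0<b\le\Lambda$. Let $\mathcal F$ be the convex set of pairs $(J,h)$ such that $J$ is symmetric with zero diagonal and
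$$J_{ij}\ge0,\qquad\|J\|_\infty\le\Lambda,\qquad b\le h_i\le\Lambda.$$
Since $\Lambda$ is arbitrary, this does not restrict us to high temperature. The associated law is
$$P(x)=Z(J,h)^{-1}\exp\big(\tfrac12x^\top Jx+h\cdot x\big).$$
Its mean is $m$ and its covariance is $\Sigma$. We put $y=x-m$.

The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend on $b$ and $\Lambda$ but never on $n$. For (1.1) we write $\theta=(\beta,B)$ and fix a compact rectangle $K\subset(0,\infty)^2$ with nonempty interior. Constants then depend only on $K$ and $\gamma$. The case $B<0$ follows by flipping all spins. Note that $1/\gamma\le\rho\le\gamma\sqrt{2n}$.

### 2.2. Two classical tools

**Lee–Yang Theorem** [18]. *If $J_{ij}\ge0$ for all $i,j$, then $Z(J,h)\ne0$ for every $h\in\mathbb C^n$ with $\operatorname{Re}h_i>0$ for all $i$.*

The Gibbs variational principle [10] gives $E_{P'}F\le\log E_Pe^F+\mathrm{KL}(P'\|P)$. Applying it to a multiple of an indicator, as in [5], yields
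$$P'(\mathcal E)\le\frac{e^uP(\mathcal E)+\mathrm{KL}(P'\|P)}{u}\tag{2.1}$$
for every event $\mathcal E$ and every $u>0$.

## 3. Mathematical Formulation of the Estimation Problem

### 3.1. Alternative models

Fix a baseline $(J,h)\in\mathcal F$. A perturbation consists of a symmetric matrix $D$ with zero diagonal and a vector $g$, with entries of any sign. Put
$$f(x)=\tfrac12x^\top Dx+g\cdot x=\tfrac12y^\top Dy+v\cdot y+\text{const},\qquad v=Dm+g.$$
We measure its size in two ways:
$$N^2=\|D\|_F^2+\|v\|^2,\qquad L=\|D\|_\infty+\|g\|_\infty.$$
The vector $v$ records the cancellation between a change of the couplings and a change of the field.

**Lemma 3.1.** *Under the baseline,*

*(a) $\operatorname{Var}f\asymp N^2$;*

*(b) $\|f-Ef\|_{L^4}\le CN$;*

*(c) $|E(f-Ef)^3|\le CLN^2$.*

*Proof.* See Appendix A. ∎

### 3.2. KL divergence

Let $P_\tau$ have parameters $(J+\tau D,h+\tau g)$, and let $\psi(\tau)=\log Ee^{\tau f}$. Then $dP_\tau/dP=e^{\tau f-\psi(\tau)}$ and $\psi''(\tau)=\operatorname{Var}_\tau f$. Hence
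$$\mathrm{KL}(P_1\|P)=\psi'(1)-\psi(1)=\int_0^1\tau\operatorname{Var}_\tau f\,d\tau.\tag{3.1}$$

### 3.3. Parametric families

An *admissible family* is an affine map $\theta\mapsto(J_\theta,h_\theta)$ from a compact convex set $K\subset\mathbb R^p$ into $\mathcal F$. We require that $\operatorname{diam}K\le\Lambda$, and that the perturbation $f_\Delta$ induced by a direction $\Delta\in\mathbb R^p$ has $L\le\Lambda\|\Delta\|$. The model (1.1) is admissible with $p=2$.

The Fisher information is given by $\Delta^\top I(\theta)\Delta=\operatorname{Var}_\theta f_\Delta$. The pseudolikelihood estimator $\hat\theta_{\rm PL}$ of [2] is any maximizer over $K$ of the concave function
$$\sum_i\big(x_i\ell_i-\log\cosh\ell_i\big),\qquad\ell=J_\theta x+h_\theta.$$

## 4. Main Results

### 4.1. Distances between ferromagnets

**Theorem 4.1.** *Let $P,P'$ have parameters $(J,h),(J',h')\in\mathcal F$ and means $m,m'$. Let $N$ be the size of the perturbation $(J'-J,h'-h)$ at $P$. Then*
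$$\mathrm{KL}(P'\|P)\asymp N^2\asymp\|J'-J\|_F^2+\|m'-m\|^2,\qquad\mathrm{TV}(P,P')\asymp\min(1,N).$$

*Proof.* See Appendix B.1. ∎

*Remark.* The assumption $b>0$ is necessary for Lemma 3.1, on which the theorem rests. On the complete graph with $\beta>1$ and $B=0$, the sum of the spins has variance of order $n^2$, whereas $N^2=n$.

For (1.1) the unknown mean vector can be eliminated.

**Theorem 4.2.** *Assume (1.2). Let $\theta\in K$ and let $t>0$ solve (1.3). For every $\Delta\in\mathbb R^2$,*
$$\Delta^\top I(\theta)\Delta\asymp\rho^2\Delta_1^2+n(\Delta_2+\bar rt\Delta_1)^2.\tag{4.1}$$
*If $\theta+\Delta\in K$, then $\mathrm{KL}(P_{\theta+\Delta}\|P_\theta)$ has the same order.*

*Proof.* See Appendix B.2. ∎

The second term of (4.1) vanishes along the ridge. Since $\rho^2\le Cn$, the smallest eigenvalue of $I(\theta)$ has order $\rho^2$.

### 4.2. Error bounds

Pseudolikelihood is within a constant factor of the Cramér–Rao bound in all directions at once.

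**Theorem 4.3.** *In every admissible family and for every $\theta\in K$,*
$$E_\theta\big[(\hat\theta_{\rm PL}-\theta)^\top I(\theta)(\hat\theta_{\rm PL}-\theta)\big]\le C_p.$$
*In particular, $E_\theta\|\hat\theta_{\rm PL}-\theta\|^2\le C/\rho^2$ in the model (1.1).*

*Proof.* See Appendix B.3. ∎

### 4.3. Tightness of the error bounds

The conjecture concerns convergence at each fixed parameter, so a minimax bound alone would not settle it. We prove an integrated bound instead.

**Theorem 4.4.** *Assume (1.2). For every estimator $(\hat\beta,\hat B)$ and every $0<\delta<1$,*
$$\int_KP_\theta\big(|\hat\beta-\beta|\le\delta/\rho\big)\,d\theta\le\frac C{\log(1/\delta)}.\tag{4.2}$$
*The same bound holds for $|\hat B-B|$.*

*Proof.* See Appendix B.4. ∎

**Corollary 4.5.** *Let $A_n$ satisfy (1.2) with a fixed $\gamma$, and define $\rho_n$ by (1.4).*

*(a) $\inf_{\hat\theta}\sup_{\theta\in K}E_\theta\|\hat\theta-\theta\|^2\asymp\rho_n^{-2}$.*

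*(b) Suppose $\limsup a_n/\rho_n=\infty$. For any sequence of estimators and almost every $\theta$, neither $a_n(\hat\beta_n-\beta)$ nor $a_n(\hat B_n-B)$ is tight.*

*(c) A consistent joint estimator exists if and only if $\rho_n\to\infty$. A $\sqrt n$-consistent one exists if and only if $\liminf\rho_n^2/n>0$. In particular, no $\sqrt n$-consistent joint estimator exists on regular graphs of diverging degree.*

*Proof.* For (a), the upper bound is Theorem 4.3. For the lower bound, choose $\delta$ so that the right side of (4.2) is at most half the area of $K$.

For (b), pass to a subsequence along which $a_n/\rho_n\to\infty$. By (4.2), for each integer $j$, the integral of $P_\theta(a_n|\hat\beta_n-\beta|\le j)$ over $K$ tends to zero. By Fatou's lemma, for almost every $\theta$ these probabilities have limit inferior zero for all $j$. The same holds for $\hat B_n$, and countably many rectangles cover the parameter space.

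For (c), suppose that $\rho_n$ is bounded along a subsequence. Consistency on $K$ would make the left side of (4.2) tend to the area of $K$ along it, for every $\delta$. This is impossible for small $\delta$.

Conversely, let $\rho_n\to\infty$ and take $K$ with $\theta$ in its interior. With probability tending to one, all pseudolikelihood maximizers over $K$ are interior. By concavity they are then the maximizers over $\mathbb R^2$. So the unconstrained estimator has error $O_P(1/\rho_n)$ at every parameter. Together with (b), this proves (c). ∎

*Remark.* For $k$ independent samples, apply these results to the block diagonal matrix with $k$ copies of $A$. The rate becomes $1/(\rho\sqrt k)$.

*Remark.* For an Erdős–Rényi graph with edge probability $q_n\ge2\log n/n$, scaled by $nq_n$, we have $\rho_n^2\asymp1/q_n$ in probability. The rate is therefore $\sqrt{q_n}$. The impossibility result of [13] concerns constant $q_n$.

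## 5. Estimation on Regular Graphs

### 5.1. Exact constants

Let the graph be $d$-regular, so that $\bar r=1$ and $\rho^2=n/d$. Put
$$s=1-t^2,\qquad M=A(\mathrm{Id}-\beta sA)^{-1}.$$
We check in Appendix C that $\beta s\le1-c$ at every temperature. Define
$$V_{\rm ML}=\frac2{s^2\operatorname{tr}M^2},\qquad V_{\rm PL}=\frac{2\operatorname{tr}A^2}{s^2(\operatorname{tr}AM)^2}.$$
Both have order $d/n$, and $V_{\rm ML}\le V_{\rm PL}$ by Cauchy–Schwarz.

**Theorem 5.1.** *Let $d\to\infty$ and $d/n\to0$, and let $\theta$ be interior to $K$. The joint maximum likelihood and pseudolikelihood estimators satisfy*
$$\frac{\hat\beta_{\rm ML}-\beta}{\sqrt{V_{\rm ML}}}\Rightarrow\mathcal N(0,1),\qquad\frac{\hat\beta_{\rm PL}-\beta}{\sqrt{V_{\rm PL}}}\Rightarrow\mathcal N(0,1).$$
*Moreover, for every sequence of estimators and every $\delta>0$,*
$$\liminf_n\ V_{\rm ML}^{-1}\sup_{\|\theta'-\theta\|\le\delta}E_{\theta'}(\hat\beta_n-\beta')^2\ge1.$$

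*Proof.* See Appendix C. ∎

### 5.2. Graphs with few four-cycles

Suppose that $\operatorname{tr}A^4=o(\operatorname{tr}A^2)$. Then $\|M-A\|_F\le C\|A^2\|_F=o(\|A\|_F)$, so both variances are asymptotic to $2d/(s^2n)$. Pseudolikelihood is therefore efficient. An example is the hypercube, where $d=\log_2n$ and $\operatorname{tr}A^4\le3n/d^2$.

### 5.3. Ising–Kac chain

Let $d$ be even, and join two sites of the cycle $\mathbb Z_n$ when their distance is at most $d/2$. Put $\lambda(u)=\sin(\pi u)/(\pi u)$. For $k\ge2$, the quantity $d(A^k)_{ii}$ is at most one. It converges to the density at zero of a sum of $k$ independent uniform variables on $[-\frac12,\frac12]$, which equals $\int\lambda^k$. Expanding the traces in powers of $\beta s$ gives
$$V_{\rm ML}\sim\frac{2d}{s^2n\,\mu_2},\qquad\frac{V_{\rm ML}}{V_{\rm PL}}\to\frac{\mu_1^2}{\mu_2},\qquad\text{where }\mu_j=\int_{\mathbb R}\frac{\lambda(u)^2\,du}{(1-\beta s\lambda(u))^j}.$$
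Since $\mu_0=1$ and $\lambda$ is not constant, $\mu_1^2<\mu_2$. Here pseudolikelihood has the optimal rate but a strictly larger variance.

**Conclusion and future work.** The single quantity $\rho$ governs joint estimation in (1.1) at every temperature. The proofs use ferromagnetic couplings and a field of one sign in an essential way. They do not cover fields of mixed sign or Potts models, for which the Lee–Yang theorem in the form used here is unavailable.

## Appendix A. Cumulant Estimates

Let $\kappa_k$ be the $k$-th derivative of $\log Z$ with respect to $h$. It is the symmetric tensor of joint cumulants of the spins, so $\kappa_1=m$ and $\kappa_2=\Sigma$. For a symmetric tensor $T$ of order $k$, write $T(U,U',\dots)$ for its contraction with $U\otimes U'\otimes\cdots$. Define
$$\|T\|_*=\max_i\ \sup_{\|u_2\|_\infty,\dots,\|u_k\|_\infty\le1}|T(e_i,u_2,\dots,u_k)|.$$

### A.1. Bounds on the cumulant tensors

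**Lemma A.1.** *On $\mathcal F$ we have $\|\kappa_k\|_*\le C_k$ and $m_i\ge\tanh b$.*

*Proof.* Let the fields be complex with positive real parts. Split the partition function according to $x_i$:
$$Z=e^{h_i}Z_++e^{-h_i}Z_-.$$
Here $Z_+$ is the partition function of a ferromagnet with fields $h_j+J_{ij}$, so $Z_+\ne0$. The ratio $w=Z_-/Z_+$ does not depend on $h_i$. If $|w|>1$, choosing $e^{2h_i}=-w$ would contradict the Lee–Yang theorem. Hence $|w|\le1$ and
$$m_i=\frac{1-we^{-2h_i}}{1+we^{-2h_i}},\qquad|m_i|\le\coth(\operatorname{Re}h_i).$$
For real fields $0<w\le1$, which gives $m_i\ge\tanh b$.

The function $m_i(h+z_2u_2+\dots+z_ku_k)$ is thus analytic and bounded by $\coth(b/2)$ for $|z_j|\le b/(2k)$. Its mixed derivative at zero is $\kappa_k(e_i,u_2,\dots,u_k)$. Cauchy's estimate completes the proof. ∎

**Lemma A.2.** *Let $T$ be symmetric, and let $U,U'$ be tensors of positive orders that add up to the order of $T$. Then*
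$$|T(U,U')|\le\|T\|_*\|U\|_F\|U'\|_F.$$

*Proof.* Let $U$ have order $j$, and let $\sigma_2,\dots,\sigma_j$ be independent uniform sign vectors. The vector $u=U(\cdot,\sigma_2,\dots,\sigma_j)$ satisfies
$$U=E[u\otimes\sigma_2\otimes\dots\otimes\sigma_j],\qquad E\|u\|^2=\|U\|_F^2.$$
Represent $U'$ in the same way, with independent signs and a vector $u'$. Contracting $T$ with all the sign vectors leaves a symmetric matrix whose absolute row sums are at most $\|T\|_*$. Its operator norm is therefore at most $\|T\|_*$. Thus $|T(U,U')|\le\|T\|_*E[\|u\|\|u'\|]$, and Cauchy–Schwarz gives the claim. ∎

**Lemma A.3.** *For any symmetric matrix $H$ and any vector $v$, the function $F=\frac12y^\top Hy+v\cdot y$ satisfies*
$$\|F-EF\|_{L^4}\le C(\|H\|_F+\|v\|).$$

*Proof.* By Lemmas A.1 and A.2,
$$E(v\cdot y)^4=3\kappa_2(v,v)^2+\kappa_4(v,v,v,v)\le C\|v\|^4.$$

Next expand $E(y^\top Hy-\operatorname{tr}H\Sigma)^4$ by the moment–cumulant formula. The result is a sum over partitions of the eight indices of four copies of $H$. Each term contracts these copies with one cumulant tensor per block. Singletons do not occur, because $Ey=0$. A block formed by the two indices of one copy does not occur, because we subtracted $\operatorname{tr}H\Sigma$. So every block meets at least two copies of $H$.

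List the four copies in order, and insert each cumulant tensor after the first copy that it meets and before the next copy. Perform the contraction along this list. Each tensor acts as a linear map from the indices it shares with earlier tensors to those it shares with later ones. It multiplies the Frobenius norm of the partial contraction by at most the operator norm of that map.

For a copy of $H$ this norm is at most $\|H\|_F$. A cumulant tensor has indices of both kinds, so its norm is at most $C$ by Lemmas A.1 and A.2. Each term is therefore bounded by $C\|H\|_F^4$. ∎

### A.2. The pseudolikelihood score

Put $\ell=Jx+h$, $\xi_i=x_i-\tanh\ell_i$ and $\omega_i=\operatorname{sech}^2\ell_i\in[c,1]$. Let $\partial_iF$ be half the difference between the values of $F$ at $x_i=1$ and $x_i=-1$. Conditioning on the other spins gives
$$E[\xi_iF]=E[\omega_i\partial_iF].\tag{A.1}$$
We also have $\partial_i(FG)=F\partial_iG+G^{(i)}\partial_iF$, where $G^{(i)}$ denotes $G$ with spin $i$ flipped.

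For a perturbation $f$, let $a=Dx+g=Dy+v$. Then $a_i=\partial_if$, and $a_i$ does not depend on $x_i$. The next lemma is a variant of the second moment bound in [7].

**Lemma A.4.** *We have $E\|a\|^2\asymp N^2$, $E(\xi\cdot a)^2\le CN^2$ and $\operatorname{Var}f\ge cN^2$.*

*Proof.* For $i\ne j$, two applications of (A.1) give
$$E[\xi_ia_i\xi_ja_j]=E[\omega_ia_ia_j^{(i)}\partial_i\xi_j]+D_{ij}E[\omega_j\partial_j(a_i\omega_i)].$$
Both $|\partial_i\xi_j|$ and $|\partial_j\omega_i|$ are at most $J_{ij}$. So the right side is bounded in absolute value by
$$D_{ij}^2+J_{ij}E\big[|a_i|(|a_j|+3|D_{ij}|)\big].$$
Summing, and adding the diagonal terms, we obtain
$$E(\xi\cdot a)^2\le C(\|D\|_F^2+E\|a\|^2).\tag{A.2}$$
Also by (A.1), $E[\xi\cdot a]=0$ and
$$cE\|a\|^2\le\sum_iE[\omega_ia_i^2]=E[(\xi\cdot a)f]\le\|\xi\cdot a\|_{L^2}(\operatorname{Var}f)^{1/2}.\tag{A.3}$$

For $D=0$, these two inequalities give $\Sigma\succeq c\,\mathrm{Id}$. Lemma A.1 gives $\Sigma\preceq C\,\mathrm{Id}$. Hence, for general $D$,
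$$E\|a\|^2=\operatorname{tr}(D\Sigma D)+\|v\|^2\asymp N^2.$$
The other two claims now follow from (A.2) and (A.3). ∎

### A.3. Proof of Lemma 3.1

Parts (a) and (b) follow from Lemmas A.3 and A.4. For (c), start from the identity
$$\operatorname{Var}f=\kappa_2(v,v)+\kappa_3(v,D)+\tfrac12\operatorname{tr}(D\Sigma D\Sigma)+\tfrac14\kappa_4(D,D).\tag{A.4}$$
It holds under every $P_\tau$, with $v_\tau=Dm_\tau+g$. Its derivative at $\tau=0$ is $E(f-Ef)^3$. We denote derivatives at $\tau=0$ by a dot.

For any vector $u$, we have $|u\cdot\dot m|=|\operatorname{Cov}(u\cdot x,f)|\le C\|u\|N$. Hence
$$\|\dot m\|\le CN,\qquad\|\dot v\|\le CLN.\tag{A.5}$$

The tensor $\dot\kappa_k$ is the $k$-th derivative in $h$ of $Ef=\frac12\kappa_2(D)+g\cdot m+\frac12m^\top Dm$. Thus
$$\begin{aligned}\dot\kappa_k(u_1,\dots,u_k)={}&\tfrac12\kappa_{k+2}(u_1,\dots,u_k,D)+\kappa_{k+1}(u_1,\dots,u_k,g)\\&+\sum_{S\subseteq[k],\ 1\in S}\kappa_{|S|+1}\big(u_S,\,D\kappa_{k-|S|+1}(u_{S^c},\cdot)\big).\end{aligned}$$
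Take $u_1=e_i$ and $\|u_j\|_\infty\le1$ for $j\ge2$. In the first term, write $D=E[D\sigma\otimes\sigma]$ with a uniform sign vector $\sigma$, and note that $\|D\sigma\|_\infty\le L$. In the sum, the last argument has supremum norm at most $C_kL$. Lemma A.1 then gives $\|\dot\kappa_k\|_*\le C_kL$.

By this bound, (A.5) and Lemma A.2, every term in the derivative of (A.4) is $O(LN^2)$. ∎

## Appendix B. Proofs of the Main Results

### B.1. Proof of Theorem 4.1

The segment between the two parameters lies in $\mathcal F$, and $L\le4\Lambda$. Let $N_\tau$ be the size of the perturbation at $P_\tau$. Applying (A.5) at $P_\tau$ gives $|\frac d{d\tau}N_\tau^2|\le CN_\tau^2$. By Gronwall's inequality,
$$N_\tau\asymp N\qquad(0\le\tau\le1).\tag{B.1}$$
Lemma 3.1(a) and (3.1) now give $\mathrm{KL}(P'\|P)\asymp N^2$.

Let $R^2=\|D\|_F^2+\|m'-m\|^2$. By (A.5) and (B.1), $R\le CN$. For the converse,
$$cN^2\le\psi'(1)-\psi'(0)=\tfrac12\operatorname{tr}D(\Sigma'-\Sigma)+v\cdot(m'-m)+\tfrac12(m'-m)^\top D(m'-m).$$
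The derivative of $\operatorname{tr}D\Sigma_\tau$ is the covariance, under $P_\tau$, of $f$ and $(x-m_\tau)^\top D(x-m_\tau)$. By Lemma A.3 it is $O(\|D\|_FN)$. Thus $cN^2\le CRN+CR^2$, and so $N\le CR$.

Pinsker's inequality gives the upper bound on total variation. For the lower bound, let $X=\log(dP'/dP)=f-\psi(1)$. By Lemma 3.1, under $P$ we have $\|X\|_{L^2}\ge cN$ and $\|X\|_{L^4}\le C\|X\|_{L^2}$. The Paley–Zygmund inequality gives $P(|X|\ge cN)\ge c$. Therefore
$$\mathrm{TV}(P,P')=\tfrac12E|e^X-1|\ge\tfrac14E\min(1,|X|)\ge c\min(1,N).\qquad∎$$

### B.2. Proof of Theorem 4.2

**The mean-field equation.** Let $A_i$ be row $i$ of $A$. We have $m_i=E\tanh\ell_i$ and $\operatorname{Var}\ell_i\le C\|A_i\|^2$. Since $\ell_i$ is bounded, Taylor's formula gives
$$\operatorname{artanh}m_i=\beta(Am)_i+B+\varepsilon_i,\qquad|\varepsilon_i|\le C\|A_i\|^2.\tag{B.2}$$
As $\|A_i\|\le\gamma$, it follows that $\|\varepsilon\|\le C\|A\|_F$.

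Let $\phi(u)=(\operatorname{artanh}u-B)/u$ on $(0,1)$. Since $\operatorname{artanh}(u)/u$ is increasing, $\phi'\ge B$. Equation (1.3) reads $\phi(t)=\beta\bar r$, and $\tanh B\le t\le\tanh(B+\beta\gamma)$. From (B.2),
$$\phi(m_i)-\phi(t)=\beta\Big(\frac{(Am)_i}{m_i}-r_i\Big)+\beta(r_i-\bar r)+\frac{\varepsilon_i}{m_i}.\tag{B.3}$$

Multiply by $m_i^2-t^2$ and sum over $i$. This is a discrete form of the uniqueness argument of Brezis and Oswald [6]. By symmetry of $A$,
$$\sum_i(m_i^2-t^2)\Big(\frac{(Am)_i}{m_i}-r_i\Big)=-\frac12\sum_{i,j}A_{ij}(m_i-m_j)^2\Big(1+\frac{t^2}{m_im_j}\Big)\le0.$$
Since $m_i\ge\tanh B$, the remaining terms give $c\|m-t\mathbf 1\|^2\le C\rho\|m-t\mathbf 1\|$. Hence $\|m-t\mathbf 1\|\le C\rho$, and
$$\|Am-\bar rt\mathbf 1\|\le\gamma\|m-t\mathbf 1\|+\|r-\bar r\mathbf 1\|\le C\rho.\tag{B.4}$$

**A reverse inequality.** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Applying a 1-Lipschitz function to each coordinate does not increase $\|\Pi\,\cdot\|$. So (B.2) gives
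$$\|\Pi m\|\le\beta\|\Pi Am\|+C\|A\|_F.$$
Let $\bar m\ge\tanh B$ be the average of the $m_i$. Since $\bar m\,\Pi r=\Pi Am-\Pi A\Pi m$, we obtain
$$\rho\le C(\|A\|_F+\|\Pi Am\|).\tag{B.5}$$

**Conclusion.** Put $\eta=\Delta_2+\bar rt\Delta_1$. The direction $\Delta$ has
$$D=\Delta_1A,\qquad v=\Delta_1(Am-\bar rt\mathbf 1)+\eta\mathbf 1.$$
By (B.4), $N\le C(\rho|\Delta_1|+\sqrt n|\eta|)$. Since $\Pi v=\Delta_1\Pi Am$, inequality (B.5) gives $\rho|\Delta_1|\le CN$. Then $\sqrt n|\eta|\le\|v\|+C\rho|\Delta_1|\le CN$. Thus $N^2\asymp\rho^2\Delta_1^2+n\eta^2$. Lemma 3.1(a) and Theorem 4.1 complete the proof. ∎

### B.3. Proof of Theorem 4.3

Write $a_\Delta$ and $N(\Delta)$ for the vector $a$ and the size $N$ of $f_\Delta$ at the true parameter $\theta$. In direction $\Delta$, the log pseudolikelihood has first derivative $\xi\cdot a_\Delta$ at $\theta$. Its second derivative is at most $-c\|a_\Delta\|^2$ throughout $K$. So $\hat\Delta=\hat\theta_{\rm PL}-\theta$ satisfies
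$$c\|a_{\hat\Delta}\|^2\le\xi\cdot a_{\hat\Delta}.\tag{B.6}$$

Choose an orthonormal basis of $\mathbb R^p$ that diagonalizes the quadratic form $N^2$. Denote the objects attached to its $j$-th vector by $D^j,v^j,a^j,N_j$. In these coordinates, $|\Delta_j|N_j\le N(\Delta)$. Put
$$G_{jk}=a^j\cdot a^k=y^\top D^jD^ky+(D^jv^k+D^kv^j)\cdot y+v^j\cdot v^k.$$
By Lemma A.3, $G_{jk}$ has standard deviation at most $C(N_j+N_k)$. Together with Lemma A.4, this shows that
$$W=\sum_j\frac{|\xi\cdot a^j|}{N_j}+\sum_{j,k}\frac{|G_{jk}-EG_{jk}|}{N_j+N_k}$$
satisfies $EW^2\le C_p$, with the convention $0/0=0$. Simultaneously for all $\Delta$,
$$|\xi\cdot a_\Delta|\le WN(\Delta),\qquad\|a_\Delta\|^2\ge cN(\Delta)^2-2W\|\Delta\|N(\Delta).$$
Insert these bounds in (B.6) and use $\|\hat\Delta\|\le\Lambda$. This gives $N(\hat\Delta)\le CW$ for every maximizer. The first claim follows from Lemma 3.1(a), and the second from Theorem 4.2. ∎

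### B.4. Proof of Theorem 4.4

Use the coordinates $(\beta,t)$ on $K$, so that $B=\operatorname{artanh}t-\beta\bar rt$. The variable $t$ stays in a fixed compact subinterval of $(0,1)$, and $|\partial B/\partial t|\le C$. It therefore suffices to prove (4.2) for the integral in $\beta$ along one ridge.

Split the range of $\beta$ on this ridge into at most $C\rho$ intervals of length at most $1/\rho$. Let $U$ be one of them, and let $P_0$ be the law at one of its points. By Theorem 4.2, $\mathrm{KL}(P_\beta\|P_0)\le C$ for all $\beta\in U$.

Put $\mathcal E_\beta=\{|\hat\beta-\beta|\le\delta/\rho\}$. By Fubini's theorem, $\int_UP_0(\mathcal E_\beta)\,d\beta\le2\delta/\rho$. Applying (2.1) with $u=\log(1/\delta)$ gives
$$\int_UP_\beta(\mathcal E_\beta)\,d\beta\le\frac{2+C}{\rho\log(1/\delta)}.$$
Summing over the intervals proves the claim for $\hat\beta$.

Along the ridge, the set of $\beta$ with $|\hat B-B|\le\delta/\rho$ has length at most $2\delta/(\rho\bar rt)\le C\delta/\rho$. So the same argument applies to $\hat B$. ∎

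## Appendix C. Analysis for Regular Graphs

This appendix proves Theorem 5.1.

### C.1. Local asymptotic normality

For fixed $u\in\mathbb R^2$, take $\Delta=I(\theta)^{-1/2}u$. By Theorem 4.2 and Lemma 3.1(a), the perturbation $f_\Delta$ has $L\le C\|u\|/\rho$ and $N\le C\|u\|$. Write $f_\Delta-Ef_\Delta=u\cdot X_n$. For large $n$ the segment from $\theta$ to $\theta+\Delta$ lies in $K$. Lemma 3.1(c) and (B.1) then bound $\psi'''$ on $[0,1]$, which gives
$$\log Ee^{u\cdot X_n}=\tfrac12\|u\|^2+O(\|u\|^3/\rho).$$
Hence $X_n\Rightarrow\mathcal N(0,\mathrm{Id})$ and
$$\log\frac{dP_{\theta+\Delta}}{dP_\theta}=u\cdot X_n-\tfrac12\|u\|^2+o(1).$$

This is local asymptotic normality. The left side is concave in $u$, so its maximizer is $X_n+o_P(1)$ by the convexity lemma of [14]. Thus $\hat\beta_{\rm ML}$ is asymptotically normal with variance $(I^{-1})_{11}$. By the Hájek–Le Cam theorem [21, Section 3.11], the local minimax risk is asymptotically at least that of the limiting Gaussian shift experiment. For $\beta$ this risk is $(I^{-1})_{11}$.

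It remains to show that $(I^{-1})_{11}\sim V_{\rm ML}$, and to treat pseudolikelihood.

### C.2. Means of quadratic forms

We have $1/s-\beta=t\phi'(t)\ge c$, so $\beta s\le1-c$. In (B.3) we now have $r_i=1$ and $|\varepsilon_i|\le C/d$. Evaluating (B.3) where $m_i$ is largest and where it is smallest gives
$$\|m-t\mathbf 1\|_\infty\le C/d.\tag{C.1}$$

Call a symmetric matrix $H$ *diffuse* if its entries are $O(1/d)$ and $\|H\|_\infty\le C$. The matrices $A$ and $M=\sum_{k\ge0}(\beta s)^kA^{k+1}$ are diffuse, and so are their products. Put $z=x-t\mathbf 1$. By Lemma A.3 and (C.1), every diffuse $H$ satisfies
$$\|(Hz)_i\|_{L^4}\le Cd^{-1/2},\qquad\operatorname{Var}(z^\top Hz)\le C\rho^2.\tag{C.2}$$

Let $a=Az$. Then $\ell_i=\operatorname{artanh}t+\beta a_i$, so $\omega_i=s+O(|a_i|)$ and
$$(\mathrm{Id}-\beta sA)z=\xi+\zeta,\qquad\zeta_i=\tanh\ell_i-t-\beta sa_i=O(a_i^2).\tag{C.3}$$
Take the inner product with $Hz$. By (A.1), $E[\xi_i(Hz)_i]=H_{ii}E\omega_i$. By (C.2), $E|\zeta_i(Hz)_i|\le Cd^{-3/2}$. Therefore
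$$E\big[z^\top(\mathrm{Id}-\beta sA)Hz\big]=s\operatorname{tr}H+O(nd^{-3/2}).\tag{C.4}$$

### C.3. The optimal variance

Let $Q=\frac12z^\top Az$ and $S=\sum_ix_i$. Along the ridge through $\theta$, the density is proportional to $\exp(\beta Q+S\operatorname{artanh}t)$, with $t$ and $s$ fixed. On this ridge consider
$$F(\beta)=E_\beta Q-\tfrac s2\operatorname{tr}M.$$
By (C.4) with $H=M$, we have $|F|\le Cnd^{-3/2}$.

The second derivative of $E_\beta Q$ is the third central moment of $Q$. It is $O(n/d)$ by Lemma 3.1(c). Since $dM/d\beta=sM^2$, the second derivative of $\operatorname{tr}M$ is $2s^2\operatorname{tr}M^3=O(n/d)$. So $|F''|\le Cn/d$. Taylor's formula with step $d^{-1/4}$ now gives $|F'|\le Cnd^{-5/4}$, that is,
$$\operatorname{Var}Q=\tfrac12s^2\operatorname{tr}M^2+O(nd^{-5/4}).$$

Next,
$$\operatorname{Cov}(Q,S)=\kappa_2\big(A(m-t\mathbf 1),\mathbf 1\big)+\tfrac12\kappa_3(A,\mathbf 1).$$
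Both terms are $O(n/d)$. For the first this follows from (C.1). For the second, the entries of $A$ are at most $1/d$, and the matrix $\kappa_3(\cdot,\cdot,\mathbf 1)$ has bounded absolute row sums.

The statistic $Q$ differs from $\frac12x^\top Ax$ by an affine function of $S$, and $\operatorname{Var}S\ge cn$. Hence
$$\frac1{(I^{-1})_{11}}=\operatorname{Var}Q-\frac{\operatorname{Cov}(Q,S)^2}{\operatorname{Var}S}=\frac{1+O(d^{-1/4})}{V_{\rm ML}}.$$

### C.4. The variance of pseudolikelihood

Let $Y=\xi\cdot a$, $\Delta=\hat\theta_{\rm PL}-\theta$ and $\eta=\Delta_2+t\Delta_1$. By Theorems 4.2 and 4.3, $\Delta_1=O_P(1/\rho)$ and $\eta=O_P(n^{-1/2})$. The fitted local fields are $\ell_i+\Delta_1a_i+\eta$.

With probability tending to one the maximizer is interior. Its first-order condition along the ridge then reads
$$Y=\sum_i\tilde\omega_ia_i(\Delta_1a_i+\eta),\qquad\tilde\omega_i=s+O(|a_i|+|\eta|).$$
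Using (C.2) and $\mathbf 1\cdot a=\mathbf 1\cdot z=O_P(\sqrt n+n/d)$, we get $Y=s\|a\|^2\Delta_1+o_P(\rho)$. By (C.2), and by (C.4) with $H=AM$, we have $\|a\|^2=s\operatorname{tr}AM+o_P(\rho^2)$. Thus
$$\hat\beta_{\rm PL}-\beta=\frac Y{s^2\operatorname{tr}AM}+o_P(1/\rho).\tag{C.5}$$

Finally, we show that $Y/\rho\Rightarrow\mathcal N(0,2s^2)$. Put $H=A-\beta sA^2$. By (C.3),
$$Y=z^\top Hz-\sum_j\chi(a_j),$$
where $\chi(a_j)=a_j\zeta_j$ and $|\chi'(u)|\le Cu^2$. Therefore
$$\partial_iY=2(Hz)_i+O\Big(d^{-1}+\sum_jA_{ij}a_j^2\Big).$$
By (C.2) and $|a_j|\le2$, the error is $O(1/d)$ in $L^2$, and $\|\partial_iY\|_{L^4}\le Cd^{-1/2}$.

Let $\Gamma=\sum_i\omega_ia_i\partial_iY$. These bounds show that $\Gamma$ differs from $2s\,z^\top(\mathrm{Id}-\beta sA)A^2z$ by $O(nd^{-3/2})$ in $L^1$. By (C.2) and (C.4), $\Gamma/\rho^2\to2s^2$ in $L^1$.

For any $\varphi$ with $|\varphi'|,|\varphi''|\le1$, identity (A.1) gives
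$$E\Big[\frac Y\rho\,\varphi\Big(\frac Y\rho\Big)\Big]=E\Big[\frac\Gamma{\rho^2}\,\varphi'\Big(\frac Y\rho\Big)\Big]+O\Big(\rho^{-3}\sum_iE\big[|a_i|(\partial_iY)^2\big]\Big).$$
The last term is $O(\rho^{-3}nd^{-3/2})=o(1)$, uniformly in $\varphi$. Stein's criterion [16] yields $Y/\rho\Rightarrow\mathcal N(0,2s^2)$. Since $\rho^2=\operatorname{tr}A^2$, equation (C.5) gives the variance $V_{\rm PL}$. ∎
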